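# Energy Barriers in Generalized Hopfield Models with Semantically Correlated Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, storage capacity, energy barriers, Markov chains, Markov random fields

**AMS Subject Classification:** 82C32, 82B44, 60K35

**Abstract**

We study Löwe's generalized Hopfield models. They store patterns that are correlated with each other but independent across the $N$ sites, using a Hebb rule weighted by a deterministic matrix, the geometry. For the inverse-correlation geometry we pass from Markov chains to all finite-energy Markov random fields on graphs of bounded degree, without assuming decay of correlations. Order $N/\log N$ patterns are fixed points and order $N$ patterns lie behind energy barriers, with constants depending on the field. For the symmetric Markov chain with flip probability $q\to0$, we show that the barrier capacity of this geometry is $(1+o(1))N/(2\log(1/q))$. This disproves the claim that it has a lower bound independent of the correlation. We then construct a geometry that stores $N/4$ patterns behind barriers of radius $3qN/5$ for every sufficiently small $q$. No geometry of bounded norm has barrier capacity above $(\pi/8+o(1))N$ as $q\to0$.

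## 1 Introduction

The Hopfield model [FP77], [Ho82] is both a mean-field spin glass and a model of associative memory. This paper concerns the second aspect. Given patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$, write $\xi_i=(\xi_i^\mu)_{\mu\le M}$ for the data seen by neuron $i$. Following Löwe [Lö99], we fix a deterministic, symmetric, positive semi-definite $M\times M$ matrix $G$, called the *geometry*, and put

$$H(\sigma)=-\frac1{2N}\sum_{i,j=1}^N\sigma_i\sigma_j\langle\xi_i,G\xi_j\rangle,\qquad \sigma\in\{-1,1\}^N. \tag{1}$$

The standard model is $G=Id$. For every $G$ the learning rule is local, since the coupling of $i$ and $j$ depends only on $\xi_i$ and $\xi_j$.

Two notions of storage are in use. The first asks that a pattern be *stable*, that is, fixed by the map $T_i\sigma=\operatorname{sgn}\sum_j\sigma_j\langle\xi_i,G\xi_j\rangle$. In the standard model with unbiased i.i.d. patterns, this allows $M$ of order $N/\log N$ [MPRV87].

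The second notion, due to Newman [N88], asks for an energy barrier around every pattern. For $0<\delta<1/2$ and $\varepsilon>0$, this is the event

$$\mathcal B_N(\delta,\varepsilon)=\big\{H(\sigma)\ge H(\xi^\nu)+\varepsilon N\text{ for all }\nu\text{ and all }\sigma\text{ with }d(\sigma,\xi^\nu)=\lfloor\delta N\rfloor\big\},$$

where $d$ is the Hamming distance. In the standard i.i.d. model it allows $M=\alpha N$ with $\alpha=0.056$ [N88], later raised to $0.071$ [Lou94] and $0.08$ [T98]. Stojnic's random duality computation [S24] puts the threshold near $0.1298$. For the weaker requirement of a local minimum near a pattern, the replica prediction is $0.138$ [AGS87]; see also [FST01].

For correlated patterns, the standard model was studied in [Lö98] for Markov chains and in [LV05] through moderate deviations. Groups of correlated patterns were recently treated by random duality [S26] and by dynamical mean-field theory [CK26].

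The work closest to ours is [Lö99]. There the $\xi_i$ are independent symmetric Markov chains and $G=C^{-1}$ is the inverse of their covariance matrix. Theorems 2.1 and 2.2 of that paper assert capacities $N/(\gamma\log N)$ and $\alpha N$ in the two senses, with $\gamma$ and $\alpha$ independent of the flip probability $q$ of the chain. Its Remark 3.3 asks about other correlations, in particular higher-dimensional Markov random fields.

We first answer that question for all finite-energy Markov random fields of bounded degree, including Ising models in any dimension and at any positive temperature. We then return to Markov chains and show that the barrier capacity of $C^{-1}$ is asymptotic to $N/(2\log(1/q))$ as $q\to0$. The uniformity in $q$ asserted in Theorem 2.2 of [Lö99] is therefore false.

Our main result is that another geometry restores this uniformity. For all small $q$ it stores $N/4$ patterns, which exceeds all the values quoted above for independent patterns. In the limit $q\to0$, the constant $1/4$ is within a factor $\pi/2$ of the best possible for geometries of bounded norm. The barriers have radius and height of order $qN$, the scale of the distance between consecutive patterns.

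The idea behind the construction is as follows. With $G=C^{-1}$, every neuron receives a signal $1$ and a Gaussian noise of variance $M/N$. The barrier disappears when the fraction of neurons overwhelmed by the noise exceeds $q$. We give a neuron whose nearest flip is $k$ patterns away a signal of order $\log k$. This requires filter weights of order $1/k$, which are square summable and so add little noise.

Section 2 describes the patterns and geometries and states the results. Section 3 contains the proofs.

## 2 The Setup and Statement of the Results

Throughout, $\xi_1,\dots,\xi_N$ are independent copies of a random vector $\xi\in\{-1,1\}^M$, and $C_{\mu\nu}=E(\xi^\mu\xi^\nu)$. We use the following conditions, with constants independent of $M$.

- **(C1)** $C\ge\kappa^{-1}Id$.
- **(C2)** *Finite energy:* for all $\nu$, $\ \theta\le P(\xi^\nu=1\mid\xi^\mu,\mu\ne\nu)\le1-\theta$, where $0<\theta\le1/2$.
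- **(C3)** *Poincaré inequality:* $\operatorname{Var}f\le c_P\,E|\nabla f|^2$ for all $f$, where $\nabla_\mu f$ is the change in $f$ when $\xi^\mu$ is reversed.

For a Markov random field on a graph of maximal degree $D$, (C2) implies (C1) with $\kappa=(D+1)/(2\theta)$. Indeed, given $y\in\mathbb R^M$, some independent set of vertices carries at least a fraction $1/(D+1)$ of $|y|^2$. Given all other spins, the spins in this set are independent with variances at least $2\theta$.

Condition (C3) holds under Dobrushin's uniqueness condition [W06], and hence for the Markov chains of [Lö99].

**Theorem 2.1** *Assume (C1), and let $G=C^{-1}$ and $M=\lfloor N/(\gamma\log N)\rfloor$. Put $\gamma_*=4\kappa$, or $\gamma_*=2$ if (C3) also holds.*

1. *If $\gamma>3\gamma_*$, then almost surely all patterns are stable for all large $N$.*
2. *If $\gamma>2\gamma_*$, then all patterns are stable with probability tending to one.*
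3. *If $\gamma>\gamma_*$, then any given pattern is stable with probability tending to one.*

**Theorem 2.2** *Assume (C1) and (C2), and let $G=C^{-1}$ and $M\le\theta^5N/300$. Then almost surely $\mathcal B_N(\theta/2,\theta^2/16)$ holds for all large $N$.*

In the remaining results, $\xi$ is the symmetric Markov chain. Thus $\xi^1$ is uniform, and the flips $f^\mu=1\{\xi^\mu\ne\xi^{\mu-1}\}$, $2\le\mu\le M$, are i.i.d. with mean $q$ and independent of $\xi^1$. Put $p=1-q$ and $a=1-2q$, so that $C_{\mu\nu}=a^{|\mu-\nu|}$. We take $0<q\le1/2$. This loses nothing, because reversing every second pattern, and changing the signs in $G$ accordingly, exchanges $p$ and $q$ and preserves $H$ and $\mathcal B_N$.

For a family $G=(G_M)$ of geometries, let $\alpha_c(G,q)$ be the supremum of the $\alpha$ with the following property: there are $\delta,\varepsilon$ such that, for every sequence $M(N)\le\alpha N$, almost surely $\mathcal B_N(\delta,\varepsilon)$ holds for all large $N$. We call $G$ *bounded* if $\sup_M\|G_M\|<\infty$; the bound may depend on $q$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

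**Theorem 2.3** *For the Markov chain,*

$$\alpha_c(C^{-1},q)=\frac{1+o(1)}{2\log(1/q)}\qquad\text{as }q\to0 .$$

*Moreover, if $G=C^{-1}$, $M=\lfloor\alpha N\rfloor$ and $\sqrt\alpha\,\Phi^{-1}(1-q)\ge1+\alpha$, then $P(\mathcal B_N(\delta,\varepsilon))\to0$ for all $\delta$ and $\varepsilon$.*

To define the new geometry, extend $\xi$ to $\mathbb Z$. Put $\hat\xi^\mu=\xi^\mu$ for $1\le\mu\le M$, $\hat\xi^\mu=a^{1-\mu}\xi^1$ for $\mu<1$, and $\hat\xi^\mu=a^{\mu-M}\xi^M$ for $\mu>M$. The innovations

$$\eta^\mu=\frac{\hat\xi^\mu-a\hat\xi^{\mu-1}}{\sqrt{1-a^2}},\qquad\mu\in\mathbb Z,$$

are linear in $\xi$. A symmetric, finitely supported, positive definite sequence $w$ therefore defines a geometry $G_w$ by

$$\langle\xi_i,G_w\xi_j\rangle=\sum_{\mu,\mu'\in\mathbb Z}w_{\mu-\mu'}\,\eta_i^\mu\eta_j^{\mu'} . \tag{2}$$

The choice $w_k=1\{k=0\}$ gives $C^{-1}$. Our choice is

$$w_0=1,\qquad w_k=\frac{(1-|k|/L)_+}{2|k|+10}\quad(k\ne0),\qquad L=\lceil q^{-1/8}\rceil . \tag{3}$$

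On $k\ge0$ this sequence is convex and decreases to zero, so it is positive definite by Pólya's criterion.

**Theorem 2.4** *There is $q_0>0$ such that the following holds for the Markov chain with $q<q_0$ and the bounded geometry $G_w$ given by (2) and (3). If $M\le N/4$, then almost surely $\mathcal B_N(3q/5,\,q/1000)$ holds for all large $N$.*

*Consequently there is an absolute constant $\alpha_0>0$ such that, for every $q$, some bounded geometry has $\alpha_c(G,q)\ge\alpha_0$.*

**Theorem 2.5** *For the Markov chain with any $q\le1/2$ and for every bounded geometry,*

$$\alpha_c(G,q)\le\frac\pi8\cdot\frac{1+p}{2p^2}.$$

**Remark 2.6** Theorem 2.3 contradicts Theorem 2.2 of [Lö99], which we quote from the preprint version. The exponential estimate (18) there uses a drift $(3+a^2)/(1-a^2)$ per pair of sites. The actual mean of $\xi_i^\nu\xi_j^\nu\langle\xi_i,C^{-1}\xi_j\rangle$ is $1$ for $i\ne j$. The conclusion of Theorem 2.1 of [Lö99] is correct, and is contained in our Theorem 2.1 with the same constants $6,4,2$.

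## 3 Proofs

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-r})$ for every $r$. Polynomially many such events, with uniform bounds, hold simultaneously w.o.p. All almost sure statements follow from the Borel–Cantelli lemma. The letter $K$ denotes constants independent of $N$.

**Proof of Theorem 2.1:** Fix $i$ and $\nu$. Put $\ell(\xi)=\langle\xi,G\xi\rangle$ and $V_j=\xi_i^\nu\xi_j^\nu\langle\xi_i,G\xi_j\rangle$. Since $V_i\ge0$, an error at site $i$ requires $\sum_{j\ne i}V_j\le0$. Given $\xi_i$, these $V_j$ are i.i.d., with mean $1$, second moment $\ell(\xi_i)\le\kappa M$, and $|V_j|\le\kappa M$.

Take $t=1/(2\kappa M)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$E(e^{-tV_j}\mid\xi_i)\le1-\frac1{4\kappa M}.$$

Under (C3), every $f$ with $|\nabla f|\le1$ everywhere satisfies $P(|f-Ef|>s)\le Ke^{-s/K}$ [AS94]. Both $\ell$ and $\xi\mapsto\langle G\xi_i,\xi\rangle$ have gradient at most $8\kappa\sqrt M$. Hence $E(|V_j|^3\mid\xi_i)\le KM^{3/2}$, and $\ell(\xi_i)\le M+M^{2/3}$ w.o.p. On the latter event, Taylor's formula with $t=1/M$ gives

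$$E(e^{-tV_j}\mid\xi_i)\le1-\frac{1-o(1)}{2M}.$$

In both cases the exponential Chebyshev inequality bounds the error probability by $N^{-\gamma/\gamma_*+o(1)}$. Summing over $i$, then over $\nu$, then over $N$ gives assertions 3, 2 and 1. $\square$

The next proof rests on the fact that a slightly perturbed coordinate function is not close to any linear function. This is in the spirit of [FKN02], but needs only finite energy.

**Proof of Theorem 2.2:** Let $X=C^{-1/2}\xi$ and $X_i=C^{-1/2}\xi_i$, so that $H(\sigma)=-|\sum_i\sigma_iX_i|^2/(2N)$. Put

$$\Xi=\sup_{|y|\le1}\sum_i\big(|\langle X_i,y\rangle|-E|\langle X,y\rangle|\big).$$

Symmetrization and contraction [LT91] give $E\,\Xi\le2\sqrt{NM}$. The summands have variance at most $1$ and are bounded by $b=\sqrt{\kappa M}$. Talagrand's inequality, in the form of [B02], states that

$$P\big(\Xi\ge E\,\Xi+\sqrt{2s(N+2bE\,\Xi)}+bs/3\big)\le e^{-s}.$$

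Taking $s=N^{1/4}$, we get $\Xi\le2\sqrt{NM}+o(N)$ w.o.p. This is the only property of the sample that we need.

Fix $\nu$ and let $u=C^{1/2}e_\nu$. Then $|u|=1$ and $\langle X_i,u\rangle=\xi_i^\nu$, whence $H(\xi^\nu)\le-N/2$.

Let $\delta=\theta/2$, $d(\sigma,\xi^\nu)=\lfloor\delta N\rfloor$ and $|y|=1$. Put $V=\xi^\nu\langle X,y\rangle$, and let $t$ be a $\delta$-quantile of $V$. Since $EV^2=1$, we have $|t|\le\delta^{-1/2}$, and so $1+|t|\le3/\sqrt{2\theta}$. Writing $y=(y-tu)+tu$ gives

$$\frac1N\sum_i\sigma_i\langle X_i,y\rangle\le E|V-t|+t(1-2\delta)+\frac{3(\Xi+2)}{\sqrt{2\theta}\,N}. \tag{4}$$

For large $N$ the last term is at most $\theta^2/4$, because $6/\sqrt{600}<1/4$.

Using an independent uniform variable to break ties, choose $\chi\in\{0,1\}$ with mean $\delta$, equal to $1$ on $\{V<t\}$ and to $0$ on $\{V>t\}$. Put $D=\langle X,y\rangle-\xi^\nu(1-2\chi)$. Then

$$E|V-t|+t(1-2\delta)=E\big(V(1-2\chi)\big)=1-\tfrac12ED^2 .$$

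Let $D_\pm$ and $\chi_\pm$ be the values obtained by setting $\xi^\nu=\pm1$ and keeping all other variables. As $\langle X,y\rangle$ is linear in $\xi$, the difference $D_+-D_-$ equals a constant plus $2(\chi_++\chi_-)$. By (C2),

$$ED^2\ge\theta E(D_+^2+D_-^2)\ge2\theta\operatorname{Var}(\chi_++\chi_-)\ge2\theta r(1-r),$$

where $r=P(\chi_++\chi_-\ge1)$. Again by (C2), $\theta r\le\delta\le r$. Thus $\theta/2\le r\le1/2$, and $ED^2\ge3\theta^2/4$.

Taking the supremum over $y$ in (4) now gives $|\sum_i\sigma_iX_i|\le(1-\theta^2/8)N$. Hence $H(\sigma)\ge-N/2+\theta^2N/16$. $\square$

From now on $\xi$ is the Markov chain, $G$ is bounded and $M=O(N)$. We always let $N\to\infty$ at fixed $q$. The symbol $o_q(1)$ denotes an error that tends to zero when afterwards $q\to0$, uniformly in the pattern and the set of sites considered.

**Lemma 3.1** *Let $\zeta=(\zeta_k)$ be a finite sequence of martingale differences with conditional variances $1$ and $|\zeta_k|\le b$. For $r\ge2$ there is $K=K(r,b)$ such that, for all deterministic vectors $y$ and symmetric matrices $B$,*

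$$\|\langle y,\zeta\rangle\|_r\le K|y|,\qquad\|\langle\zeta,B\zeta\rangle-\operatorname{tr}B\|_r\le K\|B\|_{HS}.$$

**Proof:** The inequalities of Burkholder and Minkowski give $\|\sum d_k\|_r^2\le K\sum\|d_k\|_r^2$ for martingale differences $d_k$. This proves the first bound. For the second, take $d_k=B_{kk}(\zeta_k^2-1)+2\zeta_k\sum_{l<k}B_{kl}\zeta_l$ and use the first. $\square$

As in [Lö98] and [Lö99], we centre the chain in both directions from a given pattern $\nu$. Put $\zeta_i^\nu=0$ and

$$\zeta_i^\mu=\xi_i^\nu\,\frac{\xi_i^\mu-a\xi_i^{\mu-1}}{\sqrt{1-a^2}}\quad(\mu>\nu),\qquad \zeta_i^\mu=\xi_i^\nu\,\frac{\xi_i^\mu-a\xi_i^{\mu+1}}{\sqrt{1-a^2}}\quad(\mu<\nu).$$

Ordered by site, and within a site by $|\mu-\nu|$, the $\zeta_i^\mu$ with $\mu\ne\nu$ satisfy the hypotheses of Lemma 3.1.

Let $Y_i=e_\nu+\zeta_i$. This is a linear image of $\xi_i^\nu\xi_i$ with second moment matrix $Id$, so $Y_i=\xi_i^\nu OC^{-1/2}\xi_i$ for an orthogonal matrix $O$. Put

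$$A_0=C^{1/2}GC^{1/2},\qquad A=OA_0O^T,\qquad\rho_N^2=\frac1N\operatorname{tr}A_0^2 .$$

Then $\xi_i^\nu\xi_j^\nu\langle\xi_i,G\xi_j\rangle=\langle Y_i,AY_j\rangle$. Reversing $\xi^\nu$ on a set $J$ changes the energy by

$$\Delta(J)=\frac2N\sum_{i\in J,\,j\notin J}\langle Y_i,AY_j\rangle=2\sum_{i\in J}h_i-\frac2NQ(J), \tag{5}$$

where $h_i=(1-1/N)s_i+z_i$ and

$$s_i=\langle Y_i,Ae_\nu\rangle,\qquad z_i=\frac1N\sum_{j\ne i}\langle Y_i,A\zeta_j\rangle,\qquad Q(J)=\sum_{i,j\in J,\ i\ne j}\langle Y_i,AY_j\rangle .$$

We call $s_i$ the signal and $z_i$ the noise.

The following bounds hold w.o.p. for all $i,\sigma,\sigma'$:

$$\langle\xi_i,G\xi_i\rangle=\operatorname{tr}A+o(N),\qquad|H(\sigma)|\le KN,\qquad|H(\sigma)-H(\sigma')|\le K\sqrt{N\,d(\sigma,\sigma')}. \tag{6}$$

The first follows from Lemma 3.1. For the others, the vectors $C^{-1/2}\xi_i$ are isotropic, and subgaussian by Azuma's inequality. An $N\times M$ matrix with independent rows of this kind has norm at most $\sqrt N+K\sqrt M+t$ with probability at least $1-2e^{-t^2/K}$ [V12, Theorem 5.39].

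Let $Z$ be standard normal, and put

$$\psi(t)=E(Z-t)_+=\varphi(t)-t\Phi(-t),\qquad I(y)=\varphi(\Phi^{-1}(y))=\inf_t\big(ty+\psi(t)\big).$$

**Lemma 3.2** *Fix an integer $L\ge0$ and a Lipschitz function $g$. Let $\pi_i=(\xi_i^\nu\xi_i^\mu)_{|\mu-\nu|\le L}$. Then w.o.p., for all $\nu$ and all possible values $\pi$,*

$$\frac1N\sum_i1\{\pi_i=\pi\}\,g(z_i)=P(\pi_1=\pi)\,Eg(\rho_NZ)+o(1).$$

**Proof:** By uniform approximation we may assume that $g$ has a bounded third derivative. Divide the sites into blocks of size between $\sqrt N$ and $3\sqrt N$. Fix a block $D$ and put $y=N^{-1}A\sum_{j\notin D}\zeta_j$. Lemma 3.1 gives, in every $L^r$,

$$z_i-\langle Y_i,y\rangle=O(N^{-1/4})\quad(i\in D),\qquad y_\mu=O(N^{-1/2}),\qquad|y|^2-\rho_N^2=O(N^{-1/2}).$$

For the first estimate, condition on $Y_i$ and use $|Y_i|=O(\sqrt N)$. For the third, the relevant quadratic form has trace $\rho_N^2+O(N^{-1/2})$ and Hilbert–Schmidt norm at most $\|A^2\|_{HS}/N$.

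We may therefore replace $z_i$ by $\langle Y_i,y\rangle$ and condition on a value of $y$ with $\max_\mu|y_\mu|\le N^{-1/3}$ and $|y|=\rho_N+o(1)$. The coordinates with $|\mu-\nu|\le L$ contribute $O(N^{-1/3})$ to $\langle Y_i,y\rangle$. Given $\pi_i$, the other coordinates remain bounded martingale differences with conditional variance $1$. Replace them by independent standard normal variables, starting with the last. By Taylor's formula, the expectation of $g$ changes in total by at most $K\sum|y_\mu|^3=O(N^{-1/3})$.

Thus, given $y$, the summands in $D$ are i.i.d., have the asserted mean up to $o(1)$, and have bounded moments of every order. Their average deviates from its mean by $O(N^{-1/4})$ in every $L^r$. A union bound over blocks and patterns finishes the proof. $\square$

We record some properties of $G_w$ for our two filters. Let $\Omega=\sum_kw_k$ and $W=(w_{\mu-\mu'})$. We have $\eta^\mu=0$ for $\mu>M$, and

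$$\eta^\mu=\sqrt{1-a^2}\,a^{1-\mu}\xi^1\quad(\mu\le1),\qquad\eta^\mu=-\xi^{\mu-1}\frac{f^\mu-q}{\sqrt{pq}}\quad(2\le\mu\le M). \tag{7}$$

So $\eta$ is the image of the isotropic vector $(\xi^1,\eta^2,\dots,\eta^M)$ under an isometry $U$, and $A$ is orthogonally equivalent to $U^TWU$. Consequently

$$\|A\|\le\Omega,\qquad\operatorname{tr}A\ge M-1,\qquad\operatorname{tr}A^2\le M\sum_kw_k^2+\Omega^2. \tag{8}$$

In particular $G_w$ is bounded. Also $E(\eta^\mu\xi^\nu)=\sqrt{1-a^2}\,a^{\nu-\mu}1\{\mu\le\nu\}$. Inserting this in (2) and telescoping gives

$$s_i=\xi_i^\nu\sum_kw_k\,\hat\xi_i^{\nu+k}. \tag{9}$$

The next lemma shows that $Q(J)$ can be large only if many sites of $J$ flip at the same time. We use Newman's union bound over $J$ for this term alone.

**Lemma 3.3** *Let $G=G_w$, where either $w_k=1\{k=0\}$ and $\omega=0$, or $w$ is given by (3) and $\omega=1/12$. Fix $x\in(0,1)$, and let $M\le N$ and $q$ be small. For a set $J$ of sites put*

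$$x_\mu=\frac1{qN}\sum_{i\in J}f_i^\mu,\qquad\Lambda=\{\mu:x_\mu>q^{1/4}\}.$$

*Then w.o.p., for all $\nu$ and all $J$ of size $n=\lfloor xqN\rfloor$, we have $|\Lambda|\le3q^{-1/4}$, $\ \sum_{\mu\in\Lambda}x_\mu\le x+o_q(1)$, and*

$$\frac{Q(J)}{qN^2}\le(1-\omega)\sum_{\mu\in\Lambda}x_\mu^2+\omega x^2+o_q(1).$$

**Proof:** In both cases $w_k=0$ for $|k|\ge L=\lceil q^{-1/8}\rceil$, and $\Omega=O(\log(1/q))$. In this proof the constants $K$ do not depend on $q$.

*Step 1: the set $\Lambda$.* W.o.p., for any two distinct times at most $2q^2N$ sites flip at both. Since $m\le1+\binom m2$, every set $\Gamma$ of sites and every set $\Lambda'$ of times then satisfy

$$\sum_{i\in\Gamma}\sum_{\mu\in\Lambda'}f_i^\mu\le|\Gamma|+|\Lambda'|^2q^2N. \tag{10}$$

If $\Lambda$ contained $\lceil2q^{-1/4}\rceil$ times, (10) would give $2qN\le qN+9q^{3/2}N$, which is false for small $q$. This proves the first assertion. The second follows from (10) as well.

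*Step 2: decomposition.* Let $v\in\{0,\pm1\}^N$ have support $J$, and put $S^\mu=\sum_iv_i\eta_i^\mu$. For $v_i=\xi_i^\nu1_J(i)$, (6) and (8) give

$$Q(J)\le\sum_{\mu,\mu'}w_{\mu-\mu'}S^\mu S^{\mu'}-n(M-1)+o(N^2). \tag{11}$$

We bound the right side for all $v$ at once.

By (7), $\sum_{\mu\le1}(S^\mu)^2\le n^2$. Moreover $|S^\mu|\le2\sqrt q\,n$ for $\mu\le1$, and $|S^\mu|\le n/\sqrt q$ for $\mu\ge2$. So the terms with an index at most $1$ contribute at most $KL\Omega n^2=o_q(1)qN^2$.

For $2\le\mu\le M$ we have $|S^\mu|\le\sqrt q\,N(x_\mu+2q)$. This is at most $3q^{3/4}N$ when $\mu\notin\Lambda$. The terms with exactly one index in $\Lambda$ therefore contribute at most $K\Omega q^{5/4}N^2=o_q(1)qN^2$.

Since $0\le w_k\le\omega$ for $k\ne0$, the terms with both indices in $\Lambda$ contribute at most

$$qN^2\Big((1-\omega)\sum_{\mu\in\Lambda}x_\mu^2+\omega x^2+o_q(1)\Big).$$

*Step 3: both indices outside $\Lambda$.* Fix a deterministic $v$. Put $R^\mu=S^\mu1\{\mu\notin\Lambda\}$ and $V=q^{1/4}N$. Let $E_\mu$ denote expectation given the first $\mu-1$ patterns. Under this conditioning, $S^\mu$ is a sum of $n$ independent centred variables with variance $1$, bounded by $q^{-1/2}$.

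As $|R^\mu|\le3q^{3/4}N$, Bernstein's inequality bounds the conditional probability of $\{|R^\mu|\ge s\}$ by $2e^{-s^2/(4V)}$ for all $s>0$. Hence $E_\mu e^{(R^\mu)^2/(8V)}\le3$. Rosenthal's inequality gives $E_\mu(R^\mu)^8\le Kn^4$ for large $N$. Finally, the conditional probability of $\{\mu\in\Lambda\}$ is exponentially small in $N$, and hence so are $E_\mu R^\mu$ and $E_\mu(R^\mu)^2-n$.

For $0\le k<L$ and $2\le\mu\le M-k$, let $D_{\mu,k}=R^\mu R^{\mu+k}-n1\{k=0\}$. Put $\tau=1/(16V)$. For large $N$ the preceding bounds give

$$|E_\mu D_{\mu,k}|\le1,\qquad E_\mu D_{\mu,k}^4\le Kn^4,\qquad E_\mu e^{2\tau|D_{\mu,k}|}\le4 .$$

From $e^s\le1+s+s^2e^{|s|}$ and the Cauchy–Schwarz inequality,

$$E_\mu e^{\tau D_{\mu,k}}\le1+\tau+K\tau^2n^2\le e^{Kq^{3/2}}.$$

This estimate can be iterated when $\mu$ runs through one residue class modulo $L$. For each such class,

$$P\Big(\tau\sum_\mu D_{\mu,k}\ge q^{15/16}N\Big)\le\exp\big(-q^{15/16}N+Kq^{3/2}N\big).$$

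There are at most $\exp(Kq\log(1/q)N)$ vectors $v$. For small $q$ we may thus take a union bound over $v$, $k$ and the residue class. It shows that, w.o.p. and for all $v$,

$$\sum_{\mu,\mu'=2}^Mw_{\mu-\mu'}R^\mu R^{\mu'}-n(M-1)\le16\,\Omega L\,q^{19/16}N^2=o_q(1)\,qN^2 .$$

Inserting Steps 2 and 3 in (11) proves the lemma. $\square$

**Proof of Theorem 2.3:** Here $A=Id$, $s_i=1$ and $\rho_N^2=M/N$.

For the lower bound, fix $0<\lambda<1/3$. Let $\alpha=(1-3\lambda)/(2\log(1/q))$, $M\le\alpha N$ and $x=\lambda/2$. By Lemma 3.2, w.o.p.,

$$\sum_i(\lambda-h_i)_+\le N\sqrt\alpha\,\psi\Big(\frac{1-\lambda}{\sqrt\alpha}\Big)+o(N)=o_q(1)\,qN,$$

since $\psi(t)\le e^{-t^2/2}$ for $t\ge0$ and $(1-\lambda)^2>1-3\lambda$. For $|J|=\lfloor xqN\rfloor$, (5) and Lemma 3.3 now give

$$\Delta(J)\ge2qN\big(\lambda x-x^2-o_q(1)\big)\ge\lambda^2qN/4$$

when $q$ is small. Hence $\alpha_c\ge\alpha$.

Next let $M=\lfloor\alpha N\rfloor$ with $\sqrt\alpha\,\Phi^{-1}(1-q)\ge1+\alpha$, and fix any $\delta\in(0,1/2)$. Write $1-2\delta=a^k(1-2\delta')$ with an integer $k\ge0$ and $0<\delta'\le q$. Take $\nu=k+1$, and let $\sigma$ be $\xi^\nu$ reversed on

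$$J=\{i:z_i\le\sqrt\alpha\,\Phi^{-1}(\delta')\}.$$

On $J$ we have $z_i\le-(1+\alpha)$. By (6), $Q(J)\ge-\sum_{i\in J}|Y_i|^2\ge-|J|M-o(N^2)$ w.o.p. Therefore

$$\Delta(J)\le2\sum_{i\in J}(1+\alpha+z_i)+o(N)\le o(N).$$

By Lemma 3.1, w.o.p. every pattern has energy $-|Ne_\nu+\sum_j\zeta_j|^2/(2N)=-(N+M)/2+o(N)$. So $H(\sigma)\le H(\xi^1)+o(N)$.

Apply Lemma 3.2 with $L=k$ and with Lipschitz approximations of the indicator defining $J$. It gives

$$\frac1N\sum_i\sigma_i\xi_i^1=a^k(1-2\delta')+o(1)=1-2\delta+o(1).$$

Changing $o(N)$ spins moves $\sigma$ onto the sphere of radius $\lfloor\delta N\rfloor$ around $\xi^1$. By (6) this costs energy $o(N)$, so $P(\mathcal B_N(\delta,\varepsilon))\to0$.

Finally, $\Phi^{-1}(1-q)\sim\sqrt{2\log(1/q)}$. The condition on $\alpha$ thus holds for $\alpha=(1+\lambda)/(2\log(1/q))$, for any fixed $\lambda>0$ and small $q$. $\square$

**Proof of Theorem 2.4:** Put

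$$x=\tfrac35,\qquad\omega=\tfrac1{12},\qquad\beta=1-\omega,\qquad\rho=0.523,\qquad\lambda=0.138 .$$

We have $\sum_kw_k^2\le1+\frac12\sum_{j\ge6}j^{-2}\le12/11$. By (8), $\rho_N^2\le3/11+o(1)<\rho^2$. Define

$$b_k=1+\sum_{j=6}^{k+5}\frac1j,\qquad b_k^L=\sum_{|j|\le k}w_j .$$

Then $b_k-1\le b_k^L\le b_k$ for $k\le L$, and $b_k^L\to b_k$ as $q\to0$. In particular $\Omega=\log L+O(1)$.

*Step 1: classes of sites.* Fix $\nu$. The *window* is the set of times $\mu\in\{2,\dots,M\}$ with $\nu-L<\mu\le\nu+L$. Let $\Gamma_\mu$ be the set of sites whose only flip in the window is at time $\mu$. Let $\Gamma_\infty$ be the set of sites with no flip in the window, and $\Gamma_*$ the set with at least two. A site belongs to $\Gamma_\mu$ with probability at most $q$, and to $\Gamma_*$ with probability at most $2L^2q^2$.

Put $k(\mu)=\mu-\nu-1$ for $\mu>\nu$, and $k(\mu)=\nu-\mu$ otherwise. Each value of $k$ occurs at most twice. By (9) and the symmetry of $w$,

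$$s_i=b^L_{k(\mu)}+o_q(1)\ \text{ on }\Gamma_\mu,\qquad s_i=\Omega+o_q(1)\ \text{ on }\Gamma_\infty,\qquad|s_i|\le\Omega\ \text{ everywhere}.$$

The errors come from the extension beyond $\{1,\dots,M\}$ and are at most $2qL\Omega$.

For $|J|=\lfloor xqN\rfloor$, put $y_\mu=|J\cap\Gamma_\mu|/(qN)$ and $y_\infty=|J\cap\Gamma_\infty|/(qN)$. The following estimates hold w.o.p. for all $\nu$ and $J$.

*Step 2: the linear term.* For each fixed real $t$, Lemma 3.2 and $\rho_N\le\rho$ give

$$-\sum_{i\in J\cap\Gamma_\mu}z_i\le\rho t\,|J\cap\Gamma_\mu|+\sum_{i\in\Gamma_\mu}(-z_i-\rho t)_+\le qN\rho\big(ty_\mu+\psi(t)\big)+o(N).$$

Finitely many values of $t$ approximate the infimum defining $I$ uniformly on $[0,x]$. So the left side is at most $qN\rho I(y_\mu)+o(N)$.

The same lemma gives $\sum_{\Gamma_*}(1+|h_i|)=o_q(1)qN$, and

$$\sum_{i\in\Gamma_\infty}(2-h_i)_+\le N\rho\,\psi\Big(\frac{\Omega-3}\rho\Big)+o(N)=o_q(1)\,qN,$$

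because $\Omega$ is of order $\log(1/q)$. Thus $\sum_\mu y_\mu+y_\infty=x-o_q(1)$, and

$$\frac1{qN}\sum_{i\in J}h_i\ge\sum_\mu\big(b^L_{k(\mu)}y_\mu-\rho I(y_\mu)\big)+2y_\infty-o_q(1). \tag{12}$$

*Step 3: the quadratic term.* Recall that at most $2q^2N$ sites flip at any two given times. Hence $x_\mu\le y_\mu+4Lq$ for $\mu$ in the window. Together with (10), the same fact bounds the sum of the $x_\mu$ over the times of $\Lambda$ outside the window by $y_\infty+|\Lambda|^2q+4L|\Lambda|q$. Since $x_\mu\le1$, it follows that

$$\sum_{\mu\in\Lambda}x_\mu^2\le\sum_\mu y_\mu^2+y_\infty+o_q(1).$$

Define the continuous, nonnegative, nonincreasing function

$$c(b)=\max_{0\le y\le x}\big(\rho I(y)+\beta y^2-by\big). \tag{13}$$

Combining (5), (12) and Lemma 3.3, and using $2-\beta\ge\lambda$, we obtain

$$\frac{\Delta(J)}{2qN}\ge\lambda x-\omega x^2-2\sum_{k=0}^{L-1}c(b_k^L-\lambda)-o_q(1).$$

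We have $c(b)\le\rho\psi((b-1)/\rho)$ and $b_k=\log k+O(1)$. Dominated convergence therefore gives

$$\frac{\Delta(J)}{2qN}\ge0.0528-2\sum_{k\ge0}c(b_k-\lambda)-o_q(1). \tag{14}$$

*Step 4: the series.* Since $I''=-1/I$, the function maximized in (13) is concave on $[0,y_*]$ and convex on $[y_*,x]$, where $y_*<1/2$ solves $I(y_*)=\rho/(2\beta)$. As $\varphi(1)<\rho/(2\beta)$, the point $\Phi(-t)$ lies in the concave part for $t\ge1$. It is a critical point when $b=B(t):=\rho t+2\beta\Phi(-t)$. Hence, for $t\ge1$ and $b\ge B(t)$,

$$c(b)\le\max\big\{\rho\psi(t)-\beta\Phi(-t)^2,\ \ \rho I(x)+\beta x^2-bx\big\}. \tag{15}$$

Since $I(3/5)<0.38635$, the second entry is below $0.01487$ for $b=b_0-\lambda$, and it is negative for $b\ge b_1-\lambda$. The table evaluates (15), with $\Phi$ and $\varphi$ rounded to six decimals.

| $k$ | $b_k-\lambda\ge$ | $t_k$ | $\Phi(-t_k)$ | $\varphi(t_k)$ | $B(t_k)\le$ | $c(b_k-\lambda)\le$ |
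|---|---|---|---|---|---|---|
| 0 | 0.8620 | 1.32 | 0.093418 | 0.166937 | 0.8617 | 0.01487 |
| 1 | 1.0286 | 1.85 | 0.032157 | 0.072065 | 1.0266 | 0.00564 |
| 2 | 1.1715 | 2.18 | 0.014629 | 0.037063 | 1.1670 | 0.00252 |
| 3 | 1.2965 | 2.45 | 0.007143 | 0.019837 | 1.2945 | 0.00119 |
| 4 | 1.4076 | 2.67 | 0.003793 | 0.011295 | 1.4034 | 0.00061 |
| 5 | 1.5076 | 2.87 | 0.002052 | 0.006491 | 1.5048 | 0.00032 |

For $k\ge5$ take $t_k=t_5+(b_k-b_5)/\rho$, so that $B(t_k)\le b_k-\lambda$. From $\psi(t)\le\Phi(-t)/t=-\psi'(t)/t$ we get $\psi(t+h)\le e^{-th}\psi(t)$ for $t,h>0$. Moreover $\rho\psi(t_5)<0.00032$, $t_5/\rho>5$, and $b_k-b_5\ge\log((k+6)/11)$. Therefore

$$\sum_{k\ge5}c(b_k-\lambda)\le0.00032\sum_{k\ge5}\Big(\frac{11}{k+6}\Big)^5\le0.00032\Big(1+\frac{11}4\Big)=0.0012 .$$

The series in (14) is thus at most $0.02603$, and the right side of (14) is at least $0.00074-o_q(1)$. So $\Delta(J)\ge qN/1000$ for all $q$ below some $q_0>0$.

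For $q\ge q_0$, the chain is a Markov random field satisfying (C2) with $\theta=q^2$. Theorem 2.2 gives $\alpha_c(C^{-1},q)\ge q_0^{10}/300$, which proves the last assertion. $\square$

The upper bound comes from a path of low energy between consecutive patterns.

**Proof of Theorem 2.5:** Let $M=\lfloor\alpha N\rfloor$ with $\alpha\ge\pi(1+p)/(16p^2)$, and suppose that $P(\mathcal B_N(\delta,\varepsilon))\to1$. Pass to a subsequence along which $\rho_N$ converges to some $\rho\ge0$. Write $1-2\delta=a^k(1-2qx)$ with an integer $k\ge0$ and $0\le x<1$. All estimates below are uniform in $k<\nu<M$. Since $|H|\le KN^2$ always, events that fail w.o.p. can be ignored in expectations.

*Step 1: construction.* Condition on the set $F$ of sites where $\xi^\nu$ and $\xi^{\nu+1}$ differ. We may assume $|F|=qN+o(N)$. The conditioning fixes each $\zeta_i^{\nu+1}$, and the other coordinates still satisfy Lemma 3.1. Write $Y_i=m+\zeta_i'$ on $F$ and $Y_j=m'+\zeta_j'$ off $F$, where

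$$m=e_\nu-\sqrt{p/q}\;e_{\nu+1},\qquad m'=e_\nu+\sqrt{q/p}\;e_{\nu+1}.$$

For $i\in F$ put $z_i'=N^{-1}\sum_{j\notin F}\langle Y_i,A\zeta_j'\rangle$.

For distinct $i,l\in F$, given $Y_i$ and $Y_l$, the pair $(z_i',z_l')$ is a sum of i.i.d. centred vectors. By Lemma 3.1, its covariance matrix tends to $p\rho^2Id$ in probability, and the fourth moments of the summands add up to $O(1/N)$. By Lyapunov's theorem, its conditional law converges in probability to that of two independent $N(0,p\rho^2)$ variables.

If $\rho>0$, let $J=\{i\in F:z_i'\le\sqrt p\,\rho\,\Phi^{-1}(x)\}$. If $\rho=0$, put each site of $F$ in $J$ independently with probability $x$. In both cases $u_i=1_J(i)-x$ satisfies

$$E(u_i\mid Y_i)\to0,\qquad E(u_iu_l\mid Y_i,Y_l)\to0,\qquad E(u_iz_i')\to-\sqrt p\,\rho I(x), \tag{16}$$

the first two limits being in probability.

Let $\sigma^\nu$ be $\xi^\nu$ reversed on $J$. By (16), $\sum_{i\in F}u_i\xi_i^{\nu-k}\xi_i^\nu=o(N)$ in $L^2$. The overlap of $\sigma^\nu$ with $\xi^{\nu-k}$ therefore tends in probability to $a^k(1-2qx)=1-2\delta$. Our supposition and (6) imply

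$$E\big(H(\sigma^\nu)-H(\xi^{\nu-k})\big)\ge\varepsilon N-o(N). \tag{17}$$

*Step 2: the energy of $\sigma^\nu$.* The quantity $H(\sigma^\nu)-(1-x)H(\xi^\nu)-xH(\xi^{\nu+1})$ equals $\Delta(J)-x\Delta(F)$. By (5), this is

$$\frac2N\sum_{i\in F}u_i\big(Nz_i'+|F^c|\langle Y_i,Am'\rangle\big)+\frac2N\sum_{i\in J,\ l\in F\setminus J}\langle Y_i,AY_l\rangle. \tag{18}$$

For deterministic vectors $y$ of bounded norm, (16) gives $E(u_i\langle Y_i,y\rangle)\to0$. The first term of (18) therefore has mean $-2qN\sqrt p\,\rho I(x)+o(N)$.

For the second term, condition also on the sites outside $F$. The pairs $(Y_i,u_i)$, $i\in F$, are then i.i.d. Let $b$ be the conditional mean of $u_iY_i$. Each ordered pair of distinct sites contributes the conditional mean

$$\langle xm+b,A((1-x)m-b)\rangle\le x(1-x)\langle m,Am\rangle+(1-2x)\langle b,Am\rangle,$$

because $A\ge0$. Also $E\langle b,Am\rangle=E(u_i\langle Y_i,Am\rangle)\to0$.

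Put $g_\nu=\frac12C^{1/2}(e_\nu-e_{\nu+1})$. Without conditioning, $qm=E(Y_i1\{i\in F\})=Og_\nu$. So the mean of (18) is at most

$$2N\big(x(1-x)\langle g_\nu,A_0g_\nu\rangle-q\sqrt p\,\rho I(x)\big)+o(N). \tag{19}$$

*Step 3: averaging over $\nu$.* We have $|g_\nu|^2=q$ and $\langle g_\nu,g_{\nu+j}\rangle=-q^2a^{j-1}$ for $j\ge1$. By the Cauchy–Schwarz inequality for matrices,

$$\sum_\nu\langle g_\nu,A_0g_\nu\rangle\le\|A_0\|_{HS}\Big(\sum_{\nu,\nu'}\langle g_\nu,g_{\nu'}\rangle^2\Big)^{1/2}\le q\rho_N\sqrt{NM\,\frac{1+p}{2p}} .$$

The average over $\nu$ of $(1-x)EH(\xi^\nu)+xEH(\xi^{\nu+1})-EH(\xi^{\nu-k})$ telescopes, and is $O(1)$ by (6). Averaging (17) and (19) thus yields

$$\varepsilon\le2q\rho\Big(x(1-x)\sqrt{\frac{1+p}{2p\alpha}}-\sqrt p\,I(x)\Big). \tag{20}$$

A square has larger Gaussian measure than its inscribed disc, so $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Equivalently, $x(1-x)\le\sqrt{\pi/8}\,I(x)$. By the choice of $\alpha$, the right side of (20) is not positive. This is a contradiction. $\square$

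**Remark 3.4** If $\delta=q<1/2$, then $x=0$ in the last proof, and (20) fails for every $\alpha>0$. So with bounded geometries and linearly many patterns, no single radius $\delta$ can serve for all $q$.

**Remark 3.5** Condition (C2) in Theorem 2.2 cannot be replaced by decay of the two-point correlations. Let $\xi$ be a uniformly chosen row of a Hadamard matrix. Then $C=Id$, and only sites carrying the same row interact. For $M$ of order $N$, these groups have $O(\log N)$ sites with high probability. Reversing whole groups costs no energy, so there is no barrier of extensive height.

**Remark 3.6** We have not determined the optimal limiting constant in $[1/4,\pi/8]$, nor an explicit value of $q_0$. Theorem 2.4 concerns energy barriers only, and does not assert that the patterns are fixed points for the filter (3).
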